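\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TG}{\tilde{G}}
\newcommand{\tg}{\tilde{g}}
\newcommand{\HS}{\hat{\Sigma}}
\newcommand{\Ht}{\hat{\theta}}
\newcommand{\bu}{\bar{u}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

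\begin{document}
\title{Tilted Mirror Natural Evolution Strategies:\\
One Covariance Convergence Rate for All Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Evolution strategies adapt a covariance matrix to an objective function using
only its values. Ye and Zhang proved that, on a quadratic function in dimension
$d$, the inverse covariance of their algorithm \texttt{MiNES} approaches the
Hessian with mean squared error $O(d^4/k)$, where the hidden factor grows
polynomially with the condition number. We remove both the restriction to
quadratic functions and the condition number. Our algorithm, \texttt{T-MiNES},
keeps the mirror step and the three queries per iteration, but weights the
samples exponentially. For every convex function with bounded, full-dimensional
sublevel sets, its covariance converges with high probability to the inverse
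Hessian of a smoothed objective. The squared affine-invariant error is at most
$Cd^4/k$, where $C$ is an absolute constant. The function may be nonsmooth, need
not be strongly convex, and may take the value $+\infty$. The bound holds after
$\tilde O(d^5)$ initial iterations, a number that depends on the function only
through logarithms. For strongly convex functions with Lipschitz Hessian, the
method recovers the true Hessian at the minimizer at a cost polylogarithmic in
both the accuracy and the condition number.
\end{abstract}

\section{Introduction}

Evolution strategies (\texttt{ES}) minimize a function by drawing points from a
Gaussian distribution and adjusting its mean and covariance according to the
observed values. The covariance update is what allows \texttt{CMA-ES}
\cite{hansen} and \texttt{NES} \cite{wierstra} to cope with badly scaled
problems. It is therefore natural to ask what the covariance converges to, and
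how fast.

Ye and Zhang \cite{yz} answered this for quadratic functions. They added a
log-determinant term to the Gaussian smoothing of $f$ and minimized the
resulting objective $Q_\alpha$ by stochastic mirror descent. Their main theorem
bounds the mean squared distance between the inverse covariance and the Hessian
by $O(L^2\zeta^2\tau^{-2}d^4/k)$. Here $L$ is the smoothness constant, and
$[\tau,\zeta]$ is a prescribed interval containing the spectrum of the Hessian.

In this paper we show that the rate $d^4/k$ can be attained on all convex
functions, with a constant that does not depend on the function. This calls for
a change of objective. Park, Jang and Chen \cite[Theorem 3.1]{pjc} proved that,
on smooth strongly convex functions with condition number $\kappa$, no method
with pointwise access minimizes $Q_\alpha$ to a fixed accuracy with
$\tilde O(\mathrm{poly}(d)\kappa^p)$ queries for any $p<1$. We replace the
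expectation in $Q_\alpha$ by an exponential mean with a tilt of order $1/d$. On
quadratic functions the optimal covariance is still exactly the inverse Hessian,
and on general convex functions the dependence on $\kappa$ disappears from the
rate.

\paragraph{More Related Literature.}
Ye \cite{ye} later gave an $\tilde O(1/k)$ analysis of \texttt{MiNES} in a
setting of smooth strongly convex functions with Lipschitz Hessian. On quadratic
functions, convergence of the covariance to a multiple of the inverse Hessian is
also known for an exact natural gradient method \cite{akimoto} and for the
Hessian estimation \texttt{ES} \cite{gk}. Randomized rank-one Hessian estimates
converge linearly on such functions \cite{ll,stich}.

Minimizing $Q_\alpha$ is the same problem as Gaussian variational inference.
Rates for stochastic or discretized natural gradient methods on this problem
appear in \cite{wg,sfh,lsvi,ghf,fr}. The recent paper \cite{sop} gives rates for
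projected \texttt{ES} on $Q_\alpha$ when $f$ is convex and either Lipschitz or
smooth. These guarantees involve condition numbers, regularity constants or
variance bounds of the particular function. The lower bound of \cite{pjc} shows
that some such dependence is needed for $Q_\alpha$.

Exponential weights are a familiar device in stochastic search \cite{hfm}, and
our objective is a R\'enyi divergence of the kind used in \cite{lt,gce}. For the
indicator of a convex body, its minimizer gives the position of maximal Gaussian
measure, which Bobkov \cite{bobkov} studied for symmetric bodies. Outside
\texttt{ES}, Markov chains can estimate the covariance of any log-concave density
in polynomial time \cite{lv}. That is a different matrix, and each sample
requires running a chain. We know of no earlier convergence rate for the
covariance of an \texttt{ES} that is uniform over convex functions.

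\paragraph{Contribution.}
\begin{enumerate}
\item We prove that the tilted objective has a unique minimizer and grows
quadratically around it. The growth constant is absolute: it depends neither on
$f$ nor on $d$ (Theorem~\ref{thm:obj}).
\item We prove that the covariance of \texttt{T-MiNES} converges to this
minimizer at the rate $C\chi^2d^4/k$, up to a remainder that can be made
arbitrarily small at logarithmic cost. Here $\chi\le1$ for every convex function
and $\chi=0$ for quadratic functions. We also give an exponential tail bound
(Theorems~\ref{thm:main} and~\ref{thm:hp}).
\item For strongly convex functions with Lipschitz Hessian, we deduce that the
Hessian at the minimizer is found with $d^5$ times a polylogarithmic number of
queries (Corollary~\ref{cor:hess}).
\end{enumerate}

\noindent\textbf{Organization.}
Section~\ref{sec:bg} recalls \texttt{MiNES} and fixes notation.
Section~\ref{sec:obj} studies the tilted objective, and Section~\ref{sec:alg}
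describes the algorithm. Section~\ref{sec:conv} states the convergence results,
and Section~\ref{sec:end} concludes. The appendices contain the proofs.

\section{Background and Preliminaries}\label{sec:bg}

\subsection{Mirror Natural Evolution Strategies}

Fix $\alpha>0$ and let $\theta=(\mu,\Sigma)$ stand for the distribution
$N(\mu,\alpha^2\Sigma)$. The objective of \cite{yz} is
\[
Q_\alpha(\theta)=\EE f(\mu+\alpha\Sigma^{1/2}u)-\frac{\alpha^2}{2}\log\det\Sigma,
\qquad u\sim N(0,I).
\]
At iteration $k$, \texttt{MiNES} adds to $\Sigma^{-1}$ an unbiased estimate of
$2\alpha^{-2}k^{-1}\nabla_\Sigma Q_\alpha$. It then applies the map $\Pi$ that
clips eigenvalues to $[\tau,\zeta]$. For a quadratic function with Hessian $H$,
Theorem~5 of \cite{yz} bounds $\EE\norm{\Sigma_k^{-1}-\Pi(H)}^2$ by $1/k$ times
the larger of the initial error and
\begin{equation}\label{eq:yz}
\frac{L^2\zeta^2}{4\tau^2}(d^4+11d^3+34d^2+32d)+2d\zeta^2+\norm{H}^2 .
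\end{equation}

\subsection{Notions}

We write $\norm{\cdot}$ for the Euclidean and Frobenius norms, $\norm{\cdot}_2$
for the spectral norm, and $\norm{x}_A^2=x^\top Ax$. The letters $c$ and $C$
denote positive absolute constants that may change from line to line. Constants
with a subscript are absolute and fixed.

\paragraph{Convex Functions}
The following is our only standing assumption. All balls are closed.

\begin{assumption}\label{as}
The function $f:\RR^d\to\RR\cup\{+\infty\}$ is closed and convex, with finite
infimum $f_*$. We are given $\mu_1\in\RR^d$ and $r,R,\Delta>0$ such that
\[
B(\mu_1,r)\subset\{f\le f_*+\Delta\},\qquad
\{f\le f_*+2\Delta\}\subset B(\mu_1,R).
\]
\end{assumption}

Such data exist whenever $f$ has bounded sublevel sets and is finite on an open
set. If $f$ is $\sigma$-strongly convex and $L$-smooth with minimizer $\mu_*$,
one can take any positive $r\ge\norm{\mu_1-\mu_*}$, together with $\Delta=2Lr^2$
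and $R=4r\sqrt{L/\sigma}$. The value $f_*$ need not be known.

\paragraph{Affine-Invariant Distance}
For positive definite matrices, put
\[
\dist(\Sigma,\Sigma')=\norm{\log(\Sigma^{-1/2}\Sigma'\Sigma^{-1/2})}.
\]
This metric is invariant under inversion and under linear changes of
coordinates. It measures relative error, since $\dist(\Sigma,\Sigma')\le s$
implies $e^{-s}\Sigma\preceq\Sigma'\preceq e^{s}\Sigma$.

\section{Tilted Regularized Objective Function}\label{sec:obj}

Set
\[
\beta=\frac1{4d},\qquad b=1-\beta,\qquad T_\alpha=\frac{b\alpha^2}{\beta}=(4d-1)\alpha^2 .
\]
Our objective, with no constraint on $\Sigma\succ0$, is
\begin{equation}\label{eq:Q}
Q_{\alpha,\beta}(\theta)=-\frac{\alpha^2}{\beta}
\log\EE\exp\Big(-\frac{f(\mu+\alpha\Sigma^{1/2}u)}{T_\alpha}\Big)
-\frac{\alpha^2}{2}\log\det\Sigma .
\end{equation}

\paragraph{Intuition Behind $Q_{\alpha,\beta}$}
Letting $\beta\to0$ in \eqref{eq:Q} gives back $Q_\alpha$. In $Q_\alpha$, a steep
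wall that the samples almost never reach can still determine the optimal
covariance. In $Q_{\alpha,\beta}$, a sample beyond the wall just receives weight
close to zero. A smaller $\beta$ makes the weights less informative, while a
larger $\beta$ can make their mean exponentially small. The order $1/d$ balances
these effects.

\subsection{General Convex Function}

For $A\succ0$ define the metric
\[
D_A(\theta,\theta')^2=\dist(\Sigma,\Sigma')^2
+\beta\alpha^{-2}\norm{\mu-\mu'}_{A^{-1}}^2 .
\]

\begin{theorem}\label{thm:obj}
Under Assumption~\ref{as}, $Q_{\alpha,\beta}$ has a unique minimizer
$\Ht=(\hat\mu,\HS)$, and
\[
\HS^{-1}=\nabla_\mu^2Q_{\alpha,\beta}(\Ht).
\]
Write $D(\theta)=D_{\HS}(\theta,\Ht)$. Then every $\theta$ satisfies
\[
Q_{\alpha,\beta}(\theta)-Q_{\alpha,\beta}(\Ht)\ge c\,\alpha^2\min\{D(\theta)^2,1\}.
\]
\end{theorem}

Thus $\HS$ is the inverse Hessian of the smoothed function at its minimizer, even
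when $f$ has no Hessian. To measure how far $f$ is from a quadratic function, let
\begin{equation}\label{eq:chi}
\psi_\theta(x)=\exp\Big(-\frac{\norm{x-\mu}_{\Sigma^{-1}}^2}{2T_\alpha}\Big),
\qquad
\chi=\sup_x\big|e^{-(f(x)-f_*)/T_\alpha}-\psi_{\Ht}(x)\big| .
\end{equation}
Both functions in the supremum take values in $[0,1]$, so $\chi\le1$.

\subsection{Quadratic Case and Smooth Hessian}

\begin{theorem}\label{thm:bias}
Let $f$ be $\sigma$-strongly convex, with a Hessian that is $\gamma$-Lipschitz in
the spectral norm. Put $H=\nabla^2f(\mu_*)$ and
$\epsilon_\alpha=\gamma\alpha\sqrt d\,\sigma^{-3/2}$. If $\epsilon_\alpha\le c/d$,
then
\[
\dist(\HS,H^{-1})^2+\chi^2\le Cd\,\epsilon_\alpha .
\]
If $f$ is quadratic, then $\Ht=(\mu_*,H^{-1})$ and $\chi=0$ for every $\alpha$.
\end{theorem}

\section{Tilted Mirror Natural Evolution Strategies}\label{sec:alg}

\subsection{Algorithm Description}

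The algorithm works with weights of the form
\begin{equation}\label{eq:rho}
\rho(x)=\exp\Big(-\frac{f(x)-f_*}{T}-a\norm{x-\mu_1}^2\Big).
\end{equation}
The objective \eqref{eq:Q} corresponds to $(T,a)=(T_\alpha,0)$. Only ratios of
weights are used, so $f_*$ cancels.

\paragraph{Search Directions}
Let $\omega(u)=2d/(d+\norm u^2)$. Draw $u$ from the standard Gaussian density
divided by $\omega$. Equivalently, $u$ has a uniform direction, and $\norm u^2$
is chi-squared with $d$ or $d+2$ degrees of freedom, each with probability
$1/2$. Independently draw $v\sim N(0,I)$. Put
\[
w(z)=\frac{\rho(\mu+\alpha\Sigma^{1/2}z)}{\rho(\mu)},\qquad
w_0(z)=\exp\Big(-\frac{\beta\norm z^2}{2b}\Big),
\]
and define
\begin{equation}\label{eq:est}
\xi=\omega(u)\big(w(u)w_0(v)-w(v)w_0(u)\big),\qquad
\tg=\xi u,\qquad \TG=\xi\,(uu^\top-bI).
\end{equation}
This takes three values of $f$.

\paragraph{Updates of $\mu$ and $\Sigma$}
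The iterations are grouped in stages. Let $A$ be the value of $\Sigma$ at the
start of the current stage. One iteration is
\begin{equation}\label{eq:upd}
\mu_+=\mu+\frac{2\eta\alpha}{\beta}A\Sigma^{-1/2}\tg,\qquad
\Sigma_+^{-1}=\Sigma^{-1}-\eta\,\Sigma^{-1/2}\TG\,\Sigma^{-1/2}.
\end{equation}
We leave $\theta$ unchanged if $\rho(\mu)=0$ or $\eta\norm{\TG}>1/2$. This rule
makes the algorithm well defined. It is never triggered on the event considered
in our theorems.

\paragraph{Continuation}
Let $\epsilon=c_0/d$. The first stage uses $T=\Delta$ and
$a=a_1:=(\epsilon r)^{-2}$. Each later stage makes one change, in the following
order.
\begin{enumerate}
\item Divide $a$ by $1+\epsilon$, until $a\le\epsilon/(2R^2)$.
\item Set $a=0$.
\item Move $T$ towards $T_\alpha$ by a factor $1+\epsilon$, or by a smaller
factor at the last move, until $T=T_\alpha$.
\end{enumerate}
Call the resulting weights $\rho_1,\dots,\rho_J$. Their number satisfies
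\[
J\le Cd\Lambda,\qquad
\Lambda=\log\frac{edR}{r}+\Big|\log\frac{\Delta}{T_\alpha}\Big| .
\]
Given $\delta\in(0,1/2)$, put
\begin{equation}\label{eq:par}
n=\Big\lceil C_0d^4\log\frac{2dJ}{\delta}\Big\rceil,\qquad
N=\lceil C_2n\rceil,\qquad K=\Big\lceil n\log\frac n\delta\Big\rceil .
\end{equation}
The constants $c_0,C_0,C_1,C_2$ are fixed in Appendix~\ref{app:main}.

\begin{algorithm}[ht]
\caption{\texttt{T-MiNES}}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input:} $\mu_1,r,R,\Delta,\alpha,\delta$. Set $\mu=\mu_1$ and
$\Sigma^{-1}=2T_\alpha a_1I$.
\FOR{$i=1,\dots,J$}
\STATE Set $\rho=\rho_i$ and $A=\Sigma$.
\FOR{$j=1,\dots,N$ (with no upper limit if $i=J$)}
\STATE Set $n_j=n$ if $i<J$, and $n_j=n+\max\{j-K,0\}$ if $i=J$.
\STATE Draw fresh $u,v$ and compute $\tg,\TG$ by \eqref{eq:est}.
\STATE Update $(\mu,\Sigma)$ by \eqref{eq:upd} with $\eta=C_1d/n_j$.
\ENDFOR
\ENDFOR
\end{algorithmic}
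\end{algorithm}

\subsection{Relation to Existing Work}

The covariance update in \eqref{eq:upd} is the mirror step of \cite{yz}, applied
to the tilted objective and without projection. The other ingredients are also
adapted from earlier work. The function $w_0$ is a control variate built from the
current Gaussian, in the spirit of \cite{sk}. The law of $u$ is a defensive
mixture \cite{hesterberg}, which we use to keep the updates bounded. The
continuation follows Gaussian cooling \cite{cv} and simulated annealing
\cite{kv}.

The analysis differs from that of \cite{yz}, where the expected update points
directly at the fixed matrix $H$. For general $f$ this fails. We instead show
that, after a Legendre transform in the mean, the objective is jointly
geodesically convex. The proof uses the $L^2$ argument behind the B-theorem of
Cordero-Erausquin, Fradelizi and Maurey \cite{cfm}; see \cite{hlrv} for stability
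in that theorem. Klartag's improved Lichnerowicz inequality \cite{klartag} then
gives a strong convexity constant that is independent of $f$.

\section{Convergence Analysis}\label{sec:conv}

Number the iterates $\theta_k=(\mu_k,\Sigma_k)$ consecutively across stages. The
step size is constant for the first $k_0=(J-1)N+K$ iterations. By \eqref{eq:par},
\begin{equation}\label{eq:k0}
k_0\le Cd^4\Lambda_\delta\,(d\Lambda+\Lambda_\delta),\qquad
\Lambda_\delta=\log\frac{ed\Lambda}{\delta}.
\end{equation}

\subsection{Convergence Analysis of $\Sigma$}

The next theorem is our main result.

\begin{theorem}\label{thm:main}
Let $f$ satisfy Assumption~\ref{as}, and let $\alpha>0$ and $\delta\in(0,1/2)$.
There is an event $\cE$ with $\PP(\cE)\ge1-\delta$ such that, for every $k\ge1$,
\[
\EE\big[\dist(\Sigma_{k_0+k},\HS)^2\,\one_\cE\big]
\le\EE\big[D(\theta_{k_0+k})^2\,\one_\cE\big]
\le\frac{C(\chi^2d^4+\delta)}{k}.
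\]
In particular, the error is at most $2Cd^4/k$ for every such $f$.
\end{theorem}

The rate also holds with high probability, for all iterations at once.

\begin{theorem}\label{thm:hp}
In the setting of Theorem~\ref{thm:main}, for all $k\ge1$ and $s\ge1$,
\[
\PP\Big(\cE\cap\Big\{D(\theta_{k_0+k})^2>\frac{Csd^4}{k}\Big\}\Big)\le e^{-s}.
\]
With probability at least $1-2\delta$, we have
$D(\theta_{k_0+k})^2\le Cd^4\log(2k/\delta)/k$ for all $k\ge1$.
\end{theorem}

In the error measure of \cite{yz}, we obtain bounds on the unrestricted
expectation. Here $\Pi$ is applied only to the output.

\begin{corollary}\label{cor:hess}
Let $0<\tau\le\zeta$ and $k\ge1$. Under Assumption~\ref{as},
\[
\EE\norm{\Pi(\Sigma_{k_0+k}^{-1})-\Pi(\HS^{-1})}^2
\le C\zeta^2\Big(\frac{\chi^2d^4}{k}+d\delta\Big).
\]
If the hypotheses of Theorem~\ref{thm:bias} also hold, then
\[
\EE\norm{\Pi(\Sigma_{k_0+k}^{-1})-\Pi(\nabla^2f(\mu_*))}^2
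\le C\zeta^2(d^5\epsilon_\alpha+d\delta).
\]
\end{corollary}

\begin{remark}
The parameters $\alpha$ and $\delta$ enter \eqref{eq:k0} only through logarithms.
Hence the last bound can be brought below any $\varepsilon>0$ with $d^5$ times a
squared logarithm of $1/\varepsilon$ and of the problem parameters. The bound
\eqref{eq:yz} requires of order $L^2\zeta^2d^4/(\tau^2\varepsilon)$ iterations
and covers only quadratic functions.
\end{remark}

\begin{remark}
Our results concern a modified algorithm and objective. They do not sharpen the
analysis of the original iteration. They also say nothing about the first
$\tilde O(d^5)$ iterations, so for a well-conditioned quadratic function at low
accuracy \eqref{eq:yz} applies earlier. On quadratic functions, the methods of
\cite{ll,stich} have a better dependence on $d$.
\end{remark}

\subsection{Convergence Analysis of $f(\mu)$}

\begin{theorem}\label{thm:f}
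On the event $\cE$, for all $k>k_0$,
\[
f(\mu_k)-f_*\le Cd\alpha^2,\qquad
Q_{\alpha,\beta}(\theta_k)-Q_{\alpha,\beta}(\Ht)\le Cd^2\alpha^2D(\theta_k)^2 .
\]
\end{theorem}

\begin{remark}
On smooth strongly convex functions, $\alpha^{-2}Q_{\alpha,\beta}$ can therefore
be minimized to a fixed accuracy with a number of queries polynomial in $d$ and
$\log\kappa$. For $\alpha^{-2}Q_\alpha$ this is impossible by \cite{pjc}.
\end{remark}

\section{Conclusion}\label{sec:end}

With an exponential tilt of order $1/d$, the $d^4/k$ covariance rate of
\texttt{MiNES} extends from quadratic functions to general convex functions, and
its constant becomes absolute. We have not optimized the constants, and we do not
claim that the powers $d^4$ and $d^5$ are optimal. Our analysis assumes exact
function values.

\appendix

\section{Notation and Known Results}

Rescaling $x$ by $\alpha$, we take the search distribution to be $N(\mu,\Sigma)$
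in all the lemmas. Then
$\psi_\theta(x)=\exp(-\frac{\beta}{2b}\norm{x-\mu}_{\Sigma^{-1}}^2)$.

Call $\rho:\RR^d\to[0,1]$ \emph{admissible} if it is upper semicontinuous and
log-concave, $0<\int\rho<\infty$, and $\max\rho\ge1/e$. For such a weight and
$u\sim N(0,I)$, put
\[
Z(\theta)=\EE\rho(\mu+\Sigma^{1/2}u),\qquad
\cL(\theta)=-\log Z(\theta)-\frac\beta2\log\det\Sigma,\qquad
\ell(\theta)=\cL(\theta)-\inf\cL .
\]
An affine change of variables shifts $\cL$ by a constant and preserves $\ell$.

Let $\nu_\theta$ be the law with density $\rho(\mu+\Sigma^{1/2}u)/Z(\theta)$ with
respect to $N(0,I)$. We denote its mean by $\bu$, its covariance by $S$, and its
second moment by $M=S+\bu\bu^\top$.

Assumption~\ref{as} and convexity along rays from $\mu_1$ give
\begin{equation}\label{eq:lin}
\frac{f(x)-f_*}{\Delta}\ge\frac{\norm{x-\mu_1}}{R}-1\qquad\text{for all }x .
\end{equation}
Hence $\rho_1,\dots,\rho_J$ are integrable. They are admissible, because
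$\rho_i(\mu_1)\ge1/e$ while $a>0$, and $\max\rho_i=1$ once $a=0$. For
$\rho=\rho_J$,
\begin{equation}\label{eq:QL}
Q_{\alpha,\beta}-\inf Q_{\alpha,\beta}=\alpha^2\ell/\beta .
\end{equation}

We use the following published results.
\begin{enumerate}
\item[(F1)] With the metric $\dist$, the positive definite cone is a complete,
simply connected Riemannian manifold with sectional curvature in $[-1,0]$. Its
geodesics are $t\mapsto\Sigma^{1/2}e^{tE}\Sigma^{1/2}$, with speed $\norm E$, and
$\norm{\log\Sigma-\log\Sigma'}\le\dist(\Sigma,\Sigma')$; see
\cite[Chapter 6]{bhatia}. The triangle comparison inequality of \cite{zs} gives,
for symmetric $W,X$ with $\norm X\le1$,
\begin{equation}\label{eq:tri}
\dist(e^W,e^X)^2\le\norm X^2-2\ip{X,W}+2\norm W^2 .
\end{equation}
\item[(F2)] Let $\nu$ have density $e^{-U}$, where $U-\norm{\cdot}^2/2$ is convex,
and covariance $S$. Then $\norm S_2\le1$, and
$\Var_\nu g\le\norm S_2^{1/2}\,\EE_\nu\norm{\nabla g}^2$ for smooth $g$
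\cite[Theorem 1.3]{klartag}.
\item[(F3)] Suppose that $U$ is also smooth, and let
$\mathsf Lg=\tr\nabla^2g-\ip{\nabla U,\nabla g}$. For $g\in C_c^\infty$, Bochner's
identity reads
\[
\EE_\nu(\mathsf Lg)^2=\EE_\nu\norm{\nabla^2g}^2+\EE_\nu\norm{\nabla g}_{\nabla^2U}^2 .
\]
The functions $\mathsf Lg$ are dense among the functions of mean zero in
$L^2(\nu)$ \cite{cfm}.
\item[(F4)] A log-concave law gives mass at least $1/e$ to every closed
half-space containing its mean. This is Gr\"unbaum's inequality; see \cite{lv}.
\item[(F5)] If $\PP(u\in\cK)\ge e^{-s^2/2}$ for $u\sim N(0,I)$ and $s\ge0$, then
$\PP(u\in\cK+B(0,s))\ge1/2$. This follows from the Gaussian isoperimetric
inequality.
\item[(F6)] In a regular minimal exponential family, the map from the natural
parameter to the mean is a diffeomorphism onto the interior of the convex hull of
the support \cite[Chapter 3]{wj}.
\end{enumerate}

Finally, $|e^{-y}-e^{-ye^s}|\le|s|$ for $y\in[0,\infty]$ and $s\in\RR$, and $w_0$
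is $\sqrt{\beta/b}$-Lipschitz. Changing first the covariance and then the mean
therefore gives
\begin{equation}\label{eq:psi}
\norm{\psi_\theta-\psi_{\theta'}}_\infty\le2D_{\Sigma'}(\theta,\theta').
\end{equation}

\section{Proof of Theorem~\ref{thm:obj}}

The first lemma is the argument of \cite{cfm}, with (F2) as the Poincar\'e
inequality and with the mean of the gradient retained. For a random vector,
$\Var$ denotes the trace of the covariance.

\begin{lemma}\label{lem:var}
Let $\rho$ be admissible, $\nu=\nu_\theta$ and $s=\norm S_2^{1/2}$. Every
quadratic polynomial $q$ satisfies
\[
\Var_\nu q\le\norm{\EE_\nu\nabla q}^2+\frac{s}{1+s}\Var_\nu\nabla q .
\]
\end{lemma}

\begin{proof}
First assume that $\rho$ is smooth and positive, and let $g\in C_c^\infty$. Use
(F3), and apply (F2) to each partial derivative of $g$. This gives
\[
\EE_\nu(\mathsf Lg)^2\ge s^{-1}\Var_\nu\nabla g+\EE_\nu\norm{\nabla g}^2
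=(1+s^{-1})\Var_\nu\nabla g+\norm{\EE_\nu\nabla g}^2 .
\]
By density and integration by parts,
\[
\Var_\nu q=\sup_g\big\{2\EE_\nu\ip{\nabla q,\nabla g}-\EE_\nu(\mathsf Lg)^2\big\}.
\]
Split both gradients into their means and centered parts. Completing the square
in each part gives the claim.

For general $\rho$, convolve $\rho$ with a Gaussian of small variance, which
preserves log-concavity. As this variance tends to zero, all moments of $\nu$
converge by dominated convergence. Both sides of the claim are continuous in
these moments.
\end{proof}

We now change coordinates. Let $\Omega$ be the interior of $\{\rho>0\}$. For
$y\in\Omega$ define
\begin{equation}\label{eq:M}
\cM(y,\Sigma)=\max_{h\in\RR^d}\Big\{-\log\int\rho(x)\,
e^{\ip{h,x-y}-\frac12\norm{x-y}_{\Sigma^{-1}}^2}\frac{dx}{(2\pi)^{d/2}}\Big\}
+\frac b2\log\det\Sigma .
\end{equation}
For $h=\Sigma^{-1}(\mu-y)$, the expression being maximized, together with the
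last term, equals $\cL(\mu,\Sigma)-\frac12\norm{\mu-y}_{\Sigma^{-1}}^2$. It is
strictly concave in $h$, and it is stationary exactly when
$y=\mu+\Sigma^{1/2}\bu$.

By (F6) and the inverse function theorem, this relation defines a diffeomorphism
$(\mu,\Sigma)\mapsto(y,\Sigma)$ onto $\Omega\times\{\Sigma\succ0\}$. Hence the
maximum exists and $\cM$ is smooth. At corresponding points,
\begin{equation}\label{eq:LM}
\cL(\mu,\Sigma)=\cM(y,\Sigma)+\tfrac12\norm{\bu}^2 .
\end{equation}
The choice $h=0$ gives $\cM(y,\Sigma)\ge\cL(y,\Sigma)$. Consequently
\begin{equation}\label{eq:ubar}
\inf\cM=\inf\cL,\qquad \norm{\bu}^2\le2\ell(\theta).
\end{equation}

\begin{lemma}\label{lem:cvx}
Let $(y,\Sigma)$ correspond to $\theta$. For $p\in\RR^d$ and symmetric $E$, put
$\phi(t)=\cM(y+t\Sigma^{1/2}p,\ \Sigma^{1/2}e^{tE}\Sigma^{1/2})$. Then
\begin{equation}\label{eq:grad}
\phi'(0)=-\ip{\bu,p}-\tfrac12\ip{S-bI,E},\qquad \phi''(0)\ge0 .
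\end{equation}
If $\norm{S-bI}_2\le\beta/2$, then
\begin{equation}\label{eq:sc}
\phi''(0)\ge\frac{\beta}{100}\big(\norm E^2+\beta\norm p^2\big).
\end{equation}
\end{lemma}

\begin{proof}
Fix $h$ in \eqref{eq:M} at its optimal value for $t=0$. This gives a smooth
function $\phi_0\le\phi$ with equality at $0$. So $\phi'(0)=\phi_0'(0)$ and
$\phi''(0)\ge\phi_0''(0)$.

In the variable $z=\Sigma^{-1/2}(x-y)=u-\bu$, the exponent in \eqref{eq:M} is
\[
W_t=-\ip{\bu,z-tp}-\tfrac12(z-tp)^\top e^{-tE}(z-tp).
\]
At $t=0$ its derivatives are
\[
W'=\ip{\bu,p}+\ip{p,z}+\tfrac12z^\top Ez,\qquad
W''=-\norm p^2-2p^\top Ez-\tfrac12z^\top E^2z .
\]
Under $\nu=\nu_\theta$, the vector $z$ has mean zero and covariance $S$. Thus
$\phi_0'(0)=-\EE_\nu W'+\frac b2\tr E$, which is the value in \eqref{eq:grad}.
Also $\phi_0''(0)=-\EE_\nu W''-\Var_\nu W'$, which equals
\[
\mathcal H(p,E):=\norm p^2+\tfrac12\tr(ESE)
-\Var_\nu\big(\ip{p,z}+\tfrac12z^\top Ez\big).
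\]
Lemma~\ref{lem:var}, with $s=\norm S_2^{1/2}\le1$, gives
\[
\mathcal H(p,E)\ge\frac{1-s}{2(1+s)}\tr(ESE)\ge\frac{1-\norm S_2}{8}\tr(ESE)\ge0 .
\]

Now suppose that $\norm{S-bI}_2\le\beta/2$. Then
$\frac12I\preceq S\preceq(1-\frac\beta2)I$, and so
$\beta\norm E^2\le32\,\mathcal H(p,E)$. Since $\mathcal H$ is a nonnegative
quadratic form,
\[
\tfrac\beta2\norm p^2\le p^\top(I-S)p=\mathcal H(p,0)
\le2\mathcal H(p,E)+2\mathcal H(0,E)\le2\mathcal H(p,E)+\norm E^2 .
\]
Hence $\beta^2\norm p^2\le65\,\mathcal H(p,E)$. Adding the two bounds proves
\eqref{eq:sc}.
\end{proof}

The lemma shows that $\cM$ is convex along products of lines and geodesics.

\begin{lemma}\label{lem:geo}
Let $\rho$ be admissible.
\begin{enumerate}
\item[(a)] The function $\cL$ has a unique minimizer $\Ht=(\hat\mu,\HS)$. It is
characterized by $\bu=0$ and $S=bI$.
\item[(b)] Every $\theta$ satisfies
$\ell(\theta)\ge c\beta\min\{D_{\HS}(\theta,\Ht)^2,1\}$.
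\item[(c)] Put $m=\Sigma^{-1/2}(\hat\mu-\mu)$ and
$X=\log(\Sigma^{-1/2}\HS\Sigma^{-1/2})$. If $\norm X\le1$, then
\[
\ip{\bu,m}+\tfrac12\ip{M-bI,X}\ge\ell(\theta).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) An integrable log-concave function with positive integral decays
exponentially. Integrating along the top eigenvector of $\Sigma$ gives
$Z\le\min\{1,C_\rho\lambda_{\max}^{-1/2}\}$, with $C_\rho$ depending on $\rho$.
Since $\beta d=1/4$, it follows that, for a constant $C'_\rho$ depending on $\rho$,
\[
\cL(\theta)\ge\tfrac38\log_+\lambda_{\max}(\Sigma)
+\tfrac\beta2\log_+\big(1/\lambda_{\min}(\Sigma)\big)-C'_\rho .
\]
For bounded $\Sigma$, we have $Z\to0$ as $\norm\mu\to\infty$. So the sublevel sets
of $\cL$ are compact and a minimizer exists.

By \eqref{eq:LM} and \eqref{eq:ubar}, $\theta$ minimizes $\cL$ exactly when
$\bu=0$ and the corresponding point minimizes $\cM$. By convexity and
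\eqref{eq:grad}, this means $\bu=0$ and $S=bI$. At such a point \eqref{eq:sc}
holds, so it is the only minimizer.

(b) Use the product Riemannian metric whose distance is $D_{\HS}$. For a point
$(y,\Sigma)$, let $\varrho$ be its distance from $\Ht$ and let $g$ be the norm of
the gradient of $\cM$. By \eqref{eq:grad}, $g\ge\frac12\norm{S-bI}$.

Start the negative gradient flow of $\cM$ at a point with $\varrho\le1$. By
convexity, both $\varrho$ and $g$ are nonincreasing along the flow. Hence $y$,
$\Sigma$, $\Sigma^{-1}$ and $\bu$ stay bounded, and so does the corresponding
$\mu$. The flow therefore stays in a compact subset of the domain. It exists for
all time and converges to the unique critical point $\Ht$.

Suppose first that $g\le\beta/4$ initially. Then \eqref{eq:sc} holds along the
whole flow. There $e^{-1}\HS\preceq\Sigma\preceq e\HS$, so the Riemannian Hessian
of $\cM$ is at least $c\beta$. Thus $g(t)\le e^{-c\beta t}g(0)$, and
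$\varrho(0)\le\int_0^\infty g\,dt\le g(0)/(c\beta)$. If instead $g>\beta/4$, then
$g\ge c\beta\varrho$ holds trivially. So $g\ge c\beta\varrho$ at every point with
$\varrho\le1$.

Since $|\dot\varrho|\le g$, integrating along the flow gives
\[
\cM(y,\Sigma)-\min\cM=\int_0^\infty g^2\,dt
\ge c\beta\int_0^\infty\varrho\,|\dot\varrho|\,dt=\tfrac12c\beta\varrho(0)^2 .
\]
By convexity, $\cM-\min\cM\ge c\beta\min\{\varrho^2,1\}$ everywhere.

Now let $(y,\Sigma)$ correspond to $\theta$. If $\varrho\ge1$, then (b) follows
from \eqref{eq:LM}. Otherwise, by \eqref{eq:LM} and \eqref{eq:ubar},
\[
D_{\HS}(\theta,\Ht)^2\le2\varrho^2+2e\beta\norm{\bu}^2\le C\ell(\theta)/\beta .
\]

(c) Take $p=m-\bu$ and $E=X$ in Lemma~\ref{lem:cvx}, so that $\phi(1)=\min\cM$.
The inequality $\phi(1)\ge\phi(0)+\phi'(0)$ and \eqref{eq:LM} give
\[
\ip{\bu,m}+\tfrac12\ip{S-bI,X}\ge\ell(\theta)+\tfrac12\norm{\bu}^2 .
\]
Add $\frac12\bu^\top X\bu\ge-\frac12\norm{\bu}^2$.
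\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:obj}]
Apply Lemma~\ref{lem:geo} to $\rho_J$ and use \eqref{eq:QL}. Differentiating under
the integral, in the original coordinates, gives
$\nabla_\mu^2Q_{\alpha,\beta}=\beta^{-1}\Sigma^{-1/2}(I-S)\Sigma^{-1/2}$. At $\Ht$
we have $S=bI$, so this equals $\HS^{-1}$.
\end{proof}

If $\rho$ is a multiple of $\psi_\theta$, then $\nu_\theta=N(0,bI)$. Therefore
Lemma~\ref{lem:geo}(a) shows that
\begin{equation}\label{eq:gauss}
\rho\propto\psi_\theta\quad\Longrightarrow\quad\Ht=\theta .
\end{equation}

\section{Proof of Theorem~\ref{thm:bias}}

We first show that the weights do not degenerate near the minimizer.

\begin{lemma}\label{lem:Z}
Let $\rho$ be admissible. If $\ell(\theta)\le1$, then $Z(\theta)\ge c$. There is
$c_1\in(0,1/4]$ such that $\ell(\theta)\le c_1$ implies $\rho(\mu)\ge c$.
\end{lemma}

\begin{proof}
By affine invariance take $\theta=(0,I)$, and let $u\sim N(0,I)$. The set
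$\cK=\{\rho\ge Z/2\}$ is closed and convex. Since $\rho\le1$, we have
$\PP(u\in\cK)\ge Z/2$.

Let $x_0=\EE[u\mid u\in\cK]$. By (F4), the part of $\cK$ on either side of any
hyperplane through $x_0$ has Gaussian measure at least $Z/(2e)$. A slab of width
$t$ has measure at most $t/\sqrt{2\pi}$. So the support function of $\cK-x_0$ is
at least $Z/3$ on the unit sphere, and $B(x_0,Z/3)\subset\cK$.

Put $s=\sqrt{2\log(2/Z)}$ and $\lambda=(1+3s/Z)^{-1}$. By convexity,
\[
\cK+B(0,s)\subset x_0+\lambda^{-1}(\cK-x_0).
\]
By (F5), the vector $Y=x_0+\lambda(u-x_0)$ lies in $\cK$ with probability at least
$1/2$.

Let $x_1$ maximize $\rho$, and put $\lambda'=1/\log(2e/Z)$ and
$Y'=x_1+\lambda'(Y-x_1)$. When $Y\in\cK$, log-concavity gives
$\rho(Y')\ge e^{-1}(Z/2)^{\lambda'}\ge e^{-2}$. The vector $Y'$ is Gaussian with
covariance $(\lambda\lambda')^2I$, and $\lambda\lambda'\ge cZ^2$. Evaluating $\cL$
at its law gives
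\[
\min\cL\le\log(2e^2)-\beta d\log(cZ^2)=C+\tfrac12\log(1/Z).
\]
As $\cL(\theta)=\log(1/Z)$, we get $\ell(\theta)\ge\frac12\log(1/Z)-C$. This proves
the first claim.

The convex set $\{\rho>\rho(0)\}$ does not contain $0$. So there is a unit vector
$h$ such that $\rho(x)\le\rho(0)$ whenever $\ip{h,x}>0$. By (F4),
\[
\frac1e\le\nu_\theta\big(\ip{h,u}\ge\ip{h,\bu}\big)
\le\nu_\theta\big(\ip{h,u}>0\big)+\nu_\theta\big(-\norm{\bu}\le\ip{h,u}\le0\big)
\le\frac{\rho(0)+\norm{\bu}}{Z}.
\]
Hence $\rho(0)\ge Z/e-\sqrt{2\ell(\theta)}$ by \eqref{eq:ubar}. The second claim
follows.
\end{proof}

\begin{lemma}\label{lem:pert}
There is $c_2>0$ with the following property. Let $\rho,\rho'$ be admissible, with
$\norm{\rho-\rho'}_\infty\le\epsilon\le c_2/d$, and let primes denote the
quantities attached to $\rho'$. Then $\ell'(\theta)\le\ell(\theta)+C\epsilon$
whenever $\ell(\theta)\le1$, and
\[
D_{\HS'}(\Ht,\Ht')^2\le Cd\epsilon\le1 .
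\]
\end{lemma}

\begin{proof}
We have $|Z-Z'|\le\epsilon$ everywhere. If $\ell(\theta)\le1$, then
Lemma~\ref{lem:Z} gives $\cL'(\theta)\le\cL(\theta)+C\epsilon$. Exchanging the two
weights gives $\min\cL\le\cL(\Ht')\le\min\cL'+C\epsilon$. These two inequalities
prove the first claim. In particular $\ell'(\Ht)\le C\epsilon$. For small $c_2$,
Lemma~\ref{lem:geo}(b) applied to $\rho'$ gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
Work in the original coordinates, and let $\theta_*=(\mu_*,H^{-1})$. At distance
$s$ from $\mu_*$, the numbers $f(x)-f_*$ and $\frac12\norm{x-\mu_*}_H^2$ are both
at least $\sigma s^2/2$. They differ by at most $\gamma s^3/6$. Therefore
\[
\norm{e^{-(f-f_*)/T_\alpha}-\psi_{\theta_*}}_\infty
\le\sup_{s\ge0}\frac{\gamma s^3}{6T_\alpha}e^{-\sigma s^2/(2T_\alpha)}
\le\frac{\gamma\sqrt{T_\alpha}}{5\sigma^{3/2}}\le\epsilon_\alpha .
\]
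By \eqref{eq:gauss} and Lemma~\ref{lem:pert}, $D(\theta_*)^2\le Cd\epsilon_\alpha$.
By \eqref{eq:psi}, $\chi\le\epsilon_\alpha+2D(\theta_*)$. This proves the bound.
The quadratic case is $\gamma=0$.
\end{proof}

\section{Analysis of One Stage}

Fix an admissible weight $\rho$ with minimizer $\Ht$, and let
$\chi=\norm{\rho-\psi_{\Ht}}_\infty\le1$. Let $A$ be the matrix in
\eqref{eq:upd}. Our Lyapunov function is
\[
\Psi(\theta)=D_A(\theta,\Ht)^2+\ell(\theta)^2 .
\]
The first term is the error. The second keeps the iterates in the region where
Lemma~\ref{lem:Z} applies. Put $\epsilon_0=c_1^2$.

\begin{lemma}\label{lem:step}
There is $c_3\in(0,1)$ with the following property. Suppose that
\[
\dist(A,\HS)\le1,\qquad\Psi(\theta)\le\epsilon_0,\qquad0<\eta\le c_3d^{-3}.
\]
Then the update \eqref{eq:upd} is carried out, and for $0<t\le c_3/(\eta d^3)$,
\begin{equation}\label{eq:step}
\EE\Psi(\theta_+)\le\frac1t\log\EE e^{t\Psi(\theta_+)}
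\le\Big(1-\frac{c_3\eta}{d}\Big)\Psi(\theta)+C\eta^2d^2\chi^2 .
\end{equation}
\end{lemma}

\begin{proof}
Write $\Psi$ and $\ell$ for the values at $\theta$, and define $m,X$ as in
Lemma~\ref{lem:geo}(c). The matrices $A$, $\Sigma$ and $\HS$ are within a factor
$e^2$ of each other. By Lemmas~\ref{lem:geo}(b) and~\ref{lem:Z},
\begin{equation}\label{eq:basic}
\norm X^2+\beta\norm m^2\le C\Psi,\qquad \Psi\le Cd\,\ell,\qquad
Z\ge c,\qquad\rho(\mu)\ge c .
\end{equation}

\emph{Step 1: the estimators.} Under $N(0,I)$ we have $\EE w_0=b^{d/2}\ge3/4$,
$\EE[w_0(u)u]=0$ and $\EE[w_0(u)(uu^\top-bI)]=0$. The factor $\omega$ converts the
law of $u$ into $N(0,I)$. Therefore
\begin{equation}\label{eq:unb}
\EE\tg=\lambda\bu,\qquad\EE\TG=\lambda(M-bI),\qquad
\lambda=\frac{b^{d/2}Z}{\rho(\mu)}\ge c .
\end{equation}
Put $s=(\chi^2+\Psi)^{1/2}\le2$. Since $w_0(z)=\psi_\theta(\mu+\Sigma^{1/2}z)\le1$,
inequality \eqref{eq:psi} gives
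\[
|\xi|\le\frac{2\omega(u)}{\rho(\mu)}\norm{\rho-\psi_\theta}_\infty\le Cs\,\omega(u).
\]
Also $\omega(u)\norm u\le\sqrt d$ and $\omega(u)\norm{uu^\top-bI}\le2d$. So every
draw satisfies
\begin{equation}\label{eq:bdd}
\norm{\tg}\le Cs\sqrt d,\qquad\norm{\TG}\le Csd .
\end{equation}
Let $G=\eta\TG$. For small $c_3$ we have $\norm G\le1/2$, so the update is carried
out. It reads
\[
\mu_+=\mu+\Sigma^{1/2}p,\qquad\Sigma_+=\Sigma^{1/2}(I-G)^{-1}\Sigma^{1/2},\qquad
p=\frac{2\eta}{\beta}\Sigma^{-1/2}A\Sigma^{-1/2}\tg ,
\]
and \eqref{eq:bdd} gives $\norm p^2+\norm G^2\le C\eta^2d^3s^2$.

\emph{Step 2: the distance.} The matrix $W=-\log(I-G)$ satisfies
$\norm{W-G}\le\norm G^2$ and $\norm W\le2\norm G$. By \eqref{eq:tri},
\[
\dist(\Sigma_+,\HS)^2\le\norm X^2-2\eta\ip{X,\TG}+10\norm G^2 .
\]
Expanding the square for the mean gives
\[
\beta\norm{\mu_+-\hat\mu}_{A^{-1}}^2
\le\beta\norm{\mu-\hat\mu}_{A^{-1}}^2-4\eta\ip{m,\tg}+C\eta^2\norm{\tg}^2/\beta .
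\]
Put $Y_1=-2\eta\ip{X,\TG}-4\eta\ip{m,\tg}$. Then
\begin{equation}\label{eq:Dstep}
D_A(\theta_+,\Ht)^2\le D_A(\theta,\Ht)^2+Y_1+C\eta^2d^2s^2 .
\end{equation}
By \eqref{eq:unb} and Lemma~\ref{lem:geo}(c), $\EE Y_1\le-c\eta\ell$. By
\eqref{eq:basic} and \eqref{eq:bdd}, $Y_1^2\le C\eta^2d^2\Psi\le C\eta^2d^3\ell$.

\emph{Step 3: the objective.} For any $p$ and any symmetric $G$ with
$\norm G\le1/2$, the point $\theta_+$ defined as in Step 1 satisfies
\[
\cL(\theta_+)-\cL(\theta)
=-\log\EE_{\nu_\theta}\exp\Big(\tfrac12\norm u^2-\tfrac12\norm{u-p}_{I-G}^2\Big)
-\tfrac b2\log\det(I-G).
\]
Apply Jensen's inequality, the bound $-\log\det(I-G)\le\tr G+\norm G^2$, and
$\norm{\bu}\le\sqrt2$. We obtain
\begin{equation}\label{eq:smooth}
0\le\ell(\theta_+)\le\ell-\ip{\bu,p}-\tfrac12\ip{M-bI,G}+C(\norm p^2+\norm G^2).
\end{equation}
Take $p=0$, and take $G$ of norm $\sqrt\ell/2$ in the direction of $M-bI$. This
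shows that $\norm{M-bI}\le C\sqrt\ell$. When $\ell=0$, the same bound follows from
Lemma~\ref{lem:geo}(a).

Now use the random $p,G$ of Step 1, and put
$Y_2=-\ip{\bu,p}-\frac12\ip{M-bI,G}$. Since $A\succ0$, \eqref{eq:unb} gives
$\EE Y_2\le0$. By \eqref{eq:ubar} and the bound just proved,
$Y_2^2\le C\eta^2d^3\ell$. Squaring \eqref{eq:smooth} gives
\begin{equation}\label{eq:lstep}
\ell(\theta_+)^2\le\ell^2+2\ell Y_2+C\eta^2d^3\ell+C\eta^4d^6s^2 .
\end{equation}

\emph{Step 4: conclusion.} Add \eqref{eq:Dstep} and \eqref{eq:lstep}, and use
$\eta^2d^6\le1$ and $s^2\le\chi^2+Cd\ell$. With $Y=Y_1+2\ell Y_2$, we get
\[
\Psi(\theta_+)\le\Psi+Y+C\eta^2d^3\ell+C\eta^2d^2\chi^2,\qquad
\EE Y\le-c\eta\ell,\qquad Y^2\le C\eta^2d^3\ell .
\]
Hoeffding's lemma now yields
\[
\frac1t\log\EE e^{t\Psi(\theta_+)}
\le\Psi-c\eta\ell+C(1+t)\eta^2d^3\ell+C\eta^2d^2\chi^2 .
\]
Since $(1+t)\eta d^3\le2c_3$, the third term is at most $c\eta\ell/2$ for small
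$c_3$. The bound $\ell\ge c\Psi/d$ then gives the second inequality in
\eqref{eq:step}. The first is Jensen's inequality.
\end{proof}

Set $C_1=4/c_3$. We iterate \eqref{eq:step} through a recursion on moment
generating functions, a device also used in \cite{harvey}.

\begin{lemma}\label{lem:stage}
Let $n_1=n\ge4d^4/c_3^2$ and $n_j\le n_{j+1}\le n_j+1$. Run a stage with steps
$\eta_j=C_1d/n_j$, and let $\Psi_j$ be the value of $\Psi$ at its $j$-th iterate.
Suppose that the first iterate is given and that $\Psi_1\le\epsilon_0$. Put
\[
\cE_j=\{\Psi_i\le\epsilon_0\text{ for all }i<j\},\qquad
\pi_j=\prod_{i<j}(1-3/n_i).
\]
Then, for all $j\ge1$ and $x\ge0$,
\begin{align}
n_j\,\EE[\Psi_j\one_{\cE_j}]&\le n\pi_j\Psi_1+C\chi^2d^4,\label{eq:mean}\\
\PP\big(\cE_j\cap\{n_j\Psi_j>n\pi_j\Psi_1+x\}\big)&\le Ce^{-cx/d^4}.\label{eq:tail}
\end{align}
\end{lemma}

\begin{proof}
As $A$ is the first covariance of the stage, $\Psi_1\le\epsilon_0$ implies
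$\dist(A,\HS)\le1$. So Lemma~\ref{lem:step} applies to step $j$ on $\cE_{j+1}$,
with contraction factor $1-4/n_j$. Note that $\cE_{j+1}\subset\cE_j$ and
\[
n_{j+1}(1-4/n_j)\le n_j(1-3/n_j).
\]

Let $x_j=n_j\EE[\Psi_j\one_{\cE_j}]$. Then
$x_{j+1}\le(1-3/n_j)x_j+C\chi^2d^4/n_j$, and \eqref{eq:mean} follows by induction.

Let $t_j=c_3^2n_j/(8d^4)$ and $y_j=\EE[e^{t_j\Psi_j}\one_{\cE_j}]$. Since
$t_{j+1}\le c_3/(\eta_jd^3)$, we may use \eqref{eq:step} with $t=t_{j+1}$. With
Jensen's inequality this gives
\[
y_{j+1}\le e^{C/n_j}\,\EE\big[e^{(1-3/n_j)t_j\Psi_j}\one_{\cE_j}\big]
\le e^{C/n_j}\,y_j^{1-3/n_j}.
\]
By induction, $y_j\le\exp(\pi_jt_1\Psi_1+C)$. Markov's inequality gives
\eqref{eq:tail}.
\end{proof}

\section{Proofs of the Convergence Results}\label{app:main}

We first check that the continuation makes small steps. In the original
coordinates, let $\bar\rho=e^{-(f-f_*)/\Delta}$ and
$\rho_0(x)=\bar\rho(\mu_1)e^{-a_1\norm{x-\mu_1}^2}$.

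\begin{lemma}\label{lem:path}
The weight $\rho_0$ is admissible, and its minimizer is the initial point
$\theta_1$ of Algorithm~\ref{alg}. Moreover,
$\norm{\rho_i-\rho_{i-1}}_\infty\le\epsilon$ for $1\le i\le J$.
\end{lemma}

\begin{proof}
We have $\rho_0=\bar\rho(\mu_1)\psi_{\theta_1}$ and $1/e\le\bar\rho(\mu_1)\le1$. So
the first claim follows from \eqref{eq:gauss}.

Write $s=\norm{x-\mu_1}$. For $s\le r$, convexity and Assumption~\ref{as} give
$|f(x)-f(\mu_1)|\le\Delta s/r$. Hence $|\bar\rho(x)-\bar\rho(\mu_1)|\le s/r$, and
this is trivially true for $s>r$ as well. Therefore
\[
|\rho_1(x)-\rho_0(x)|\le(s/r)\,e^{-s^2/(\epsilon r)^2}\le\epsilon .
\]
Changing $a$ or $T$ by a factor of at most $1+\epsilon$ changes the weight by at
most $\epsilon$, by the inequality stated before \eqref{eq:psi}. By
\eqref{eq:lin}, setting $a$ to zero changes it by at most
$as^2e^{1-s/R}\le2aR^2\le\epsilon$.
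\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Passing to the next stage.} Let $\epsilon_1\le\epsilon_0$ be an absolute
constant, and let $c_0\le c_2$. Suppose that a stage starts with
$\Psi\le\epsilon_0$ and ends at $\theta=(\mu,\Sigma)$ with $\Psi\le\epsilon_1$. Use
primes for the next stage, in which $A'=\Sigma$. By Lemmas~\ref{lem:pert}
and~\ref{lem:path},
\[
\ell'(\theta)\le\sqrt{\epsilon_1}+Cc_0,\qquad D_{\HS'}(\Ht,\Ht')^2\le Cc_0\le1 .
\]
The matrices $A,A',\HS,\HS'$ are within distance $2$ of each other, so their
metrics $D$ are equivalent up to absolute constants. The triangle inequality gives
$\Psi'(\theta)\le C(\epsilon_1+c_0)$.

Fix $\epsilon_1$ and $c_0$ so that this is at most $\epsilon_0/2$, and set
$C_2=\log(2/\epsilon_1)$. The same estimate applies to the first stage, because
$\theta_1$ is the exact minimizer for $\rho_0$.

\emph{The event $\cE$.} Let $\cE$ be the event that $\Psi\le\epsilon_0$ throughout
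every stage, and that $\Psi\le\epsilon_1$ at the end of each of the first $J-1$
stages. Take $C_0$ large enough that $n\ge4d^4/c_3^2$.

Condition on the history up to the start of a stage, and suppose that no
requirement has failed so far. Then $\Psi_1\le\epsilon_0/2$. By \eqref{eq:tail},
the first violation of $\Psi\le\epsilon_0$ occurs at index $j$ with probability at
most $Ce^{-cn_j/d^4}$. In a stage of length $N$ we have
$\pi_{N+1}\le\epsilon_1/2$. So the probability that such a stage has no violation
but ends with $\Psi>\epsilon_1$ is at most $Ce^{-cn/d^4}$.

Sum over all stages, including the geometric series from the last one. This gives
\[
\PP(\cE^c)\le C(JN+K+d^4)\,e^{-cn/d^4}.
\]
Put $y=2dJ/\delta\ge4$. Then $n\le2C_0y^5$ and $K\le2n^2/\delta$. So the right-hand
side is at most $CC_0^2y^{11-cC_0}$. For a large absolute constant $C_0$, this is
at most $1/y\le\delta$.

\emph{The rate.} The iterate $\theta_{k_0+k}$ has index $j=K+k$ in the last stage.
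For this index,
\begin{equation}\label{eq:last}
n_j\ge k,\qquad n\pi_j\le ne^{-3K/n}\le\delta,\qquad
D(\theta_{k_0+k})^2\le e\Psi_j\ \text{ on }\cE .
\end{equation}
The quantity $\chi$ of the last stage is the one in \eqref{eq:chi}. Apply
\eqref{eq:mean} conditionally on any history in which the first $J-1$ stages meet
their requirements, and use $\cE\subset\cE_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hp}]
Apply \eqref{eq:tail} to the last stage with $x=Csd^4$, and use \eqref{eq:last}.
This proves the first claim. For the second, take $s=\log(2k^2/\delta)$ and sum
over $k$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hess}]
For $P\succ0$ we have $\Pi(P)=h(\log P)$, where
$h(t)=\min\{\max\{e^t,\tau\},\zeta\}$ is $\zeta$-Lipschitz. If symmetric matrices
$X,Y$ have orthonormal eigenpairs $(x_i,u_i)$ and $(y_j,v_j)$, then
\[
\norm{h(X)-h(Y)}^2=\sum_{i,j}\big(h(x_i)-h(y_j)\big)^2\ip{u_i,v_j}^2
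\le\zeta^2\norm{X-Y}^2 .
\]
By (F1), $\norm{\Pi(\Sigma^{-1})-\Pi(\Sigma'^{-1})}\le\zeta\dist(\Sigma,\Sigma')$.
Use this inequality and Theorem~\ref{thm:main} on $\cE$. Off $\cE$, the squared
error is at most $d\zeta^2$. This proves the first bound. The second follows from
the first, the triangle inequality and Theorem~\ref{thm:bias}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:f}]
On $\cE$ we have $\ell(\theta_k)\le c_1$ for $k>k_0$. Lemma~\ref{lem:Z} gives
$\rho_J(\mu_k)\ge c$, that is, $f(\mu_k)-f_*\le CT_\alpha\le Cd\alpha^2$.

For the second claim, apply \eqref{eq:smooth} with base point $\Ht$, where
$\bu=0$ and $M=bI$. Take $p=\HS^{-1/2}(\mu_k-\hat\mu)$ and
$G=I-\HS^{1/2}\Sigma_k^{-1}\HS^{1/2}$. Then
$\norm G\le2\dist(\Sigma_k,\HS)\le1/2$ and $\norm p^2\le D(\theta_k)^2/\beta$.
Hence $\ell(\theta_k)\le Cd\,D(\theta_k)^2$, and \eqref{eq:QL} completes the proof.
\end{proof}

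\end{document}
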